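# When the Worst Case Is the Easy Case: Separating Demand-Robust from Stochastic Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage covering problem, elements can be bought today, or at inflated prices after one of $m$ listed scenarios occurs. The demand-robust version minimizes the worst-case cost, and the stochastic version minimizes the expected cost. Dhamdhere, Goyal, Ravi and Singh asked whether a $\rho$-approximation for either version always gives an $O(\rho)$-approximation for the other. We show that the implication from robust to stochastic fails by a polynomial factor.

We construct a covering problem with uniform costs whose robust version has a constant-factor approximation, while its stochastic version has no $m^{1/12}$-approximation unless NP = RP. For a second problem, the robust version has a constant-factor approximation under arbitrary costs, and the stochastic version has none unless NP = RP. Both are promise problems built for this purpose.

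We also show that the best loss of a polynomial-time black-box reduction that keeps the costs fixed is $\Theta(\sqrt{m/\log m})$. A loss of $m^{\Omega(1)}$ remains if the reduction may change the costs. In contrast, if the robust algorithm accepts arbitrary costs and two inflation factors per scenario, we obtain a stochastic ratio of $\rho^4$ times a polylogarithmic factor.

## 1 Introduction

Approximation algorithms for two-stage problems began with the stochastic objective [9, 12, 14, 15]. Dhamdhere, Goyal, Ravi and Singh [4] introduced the demand-robust objective, which replaces the average over scenarios by a maximum. Later work improved their ratios [6] and allowed exponentially many scenarios [5, 7, 8].

### 1.1 Are the two models equivalent?

In [4], methods pass between the models in both directions. Stochastic roundings give robust algorithms for Steiner tree, vertex cover and facility location. Robust roundings give stochastic algorithms for min-cut and multi-cut. That paper closes by asking for a general theorem that transfers approximations in each direction with constant loss.

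We study the direction from robust to stochastic. There is good reason to expect it to hold. By choosing inflation factors, one can make a robust algorithm meet a separate recourse budget in every scenario, so it only remains to find good budgets. We show that finding them can be intractable.

### 1.2 Relation to earlier work

Hershkowitz, Ravi and Singla [11] treat both objectives in one model, using roundings that preserve the cost of every scenario. Chen et al. [3] reduce worst-case to average-case optimization, with a distribution over solutions as output. This concerns the opposite direction, which we do not study. Gupta, Nagarajan and Ravi [8] derive robust algorithms from online and max-min algorithms. We know of no earlier covering problem whose stochastic version is shown to be harder than its robust version by an unbounded factor.

Our hard instances are essentially prize-collecting problems. Bateni et al. [1] showed that penalties can turn a problem with an approximation scheme into an APX-hard one.

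Several of our tools are borrowed.

- Encoding an NP witness so that weak information reveals it follows Kumar and Sivakumar [13].
- Our code is the usual Reed–Solomon and Hadamard-type concatenation [16], used as a decodable sampler as in [18].
- Hiding a random set from an oracle is standard; see [17].
- Charging a requirement to the stage that supplies half of it comes from [15].
- Lemma 2.4 adapts the structural lemma of [4] and the threshold rule of [7].
- Section 5 uses Occam's razor [2] and a symmetry argument like that of boosted sampling [9].

### 1.3 Model and Notation

A covering instance has a set $X$ of $n$ elements with costs $c\ge0$, a set $U$ of clients, and a relation "$Y\subseteq X$ covers $u\in U$". The relation is monotone in $Y$, and $X$ covers every client. A covering problem is a class of such instances.

A two-stage instance adds scenarios $S_1,\dots,S_m\subseteq U$ and inflation factors $\sigma_k\ge1$. A solution is a first-stage set $A$ and recourse sets $Y_k$ such that $A\cup Y_k$ covers $S_k$. The robust and stochastic objectives are

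$$c(A)+\max_k\sigma_k c(Y_k)\qquad\text{and}\qquad c(A)+\sum_k\beta_k c(Y_k),$$

where $\beta_k=p_k\sigma_k$ and $p_k>0$ is the probability of scenario $k$. When we guess a value $z\in[\mathrm{OPT},2\,\mathrm{OPT}]$, we try the polynomially many relevant powers of two. The case $\mathrm{OPT}=0$ is handled by buying all free elements.

A *black-box reduction* is a randomized algorithm for the stochastic problem that sees the covering relation only through two oracles. One says whether $Y$ covers $u$. The other returns a $\rho$-approximate robust solution for any list of client sets and inflation factors. A *repricing* reduction may also choose the cost vector in each robust query. The *query count* is the number of feasibility queries plus the total number of scenarios in robust queries. A reduction must succeed with probability $2/3$ for every valid pair of oracles.

### 1.4 Results

| Setting | Robust ratio | Stochastic ratio | Theorem |
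|---|---|---|---|
| An explicit problem, uniform costs | $O(1)$ | not $m^{1/12}$, unless NP = RP | 2.6 |
| An explicit problem, arbitrary costs | $O(1)$ | not $O(1)$, unless NP = RP | 4.7 |
| Every problem | $\rho$ | $O(\rho\sqrt{m/\log m})$ | 3.2 |
| Black-box, fixed costs | $O(1)$ | $\Omega(\sqrt{m/\log m})$ | 3.3 |
| Black-box, repricing | $O(1)$ | $\Omega(m^{1/51})$ | 4.5 |
| Every problem, if the robust algorithm accepts arbitrary costs and two inflation factors per scenario | $\rho$ | $O(\rho^4\log^3(2\rho n\sigma_{\max}))$ | 5.2 |

**Figure 1.** Summary of results. The reductions are randomized, and the black-box lower bounds hold for every polynomial query count.

In both explicit problems the ground set has polynomial size and feasibility is decidable in polynomial time. An instance contains a circuit that is promised to have at most one satisfying assignment. We claim no separation for a classical problem.

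### 1.5 Contributions

Section 2 contains the main construction. A cheap hidden solution covers all clients except a few *outliers*, whose positions encode an NP witness. The stochastic optimum buys this solution and postpones the outliers. A robust instance can exploit it only if the scenario list is correlated with the outliers. Such a list reveals the witness by list decoding, so the robust problem stays easy.

Section 3 gives matching upper and lower bounds for reductions that keep the costs. Section 4 handles arbitrary costs, which can make a few chosen solutions unusually cheap. Section 5 shows that a scenario-dependent discount removes the obstruction.

## 2 A Separation with Uniform Costs

### 2.1 A code

We use the following result of Guruswami and Sudan [10]. Given $M$ points of $F^2$, for a finite field $F$, one can list in time $\mathrm{poly}(M,|F|)$ all polynomials of degree at most $b$ that pass through more than $\sqrt{bM}$ of them.

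**Lemma 2.1** *Let $b\ge1$, let $q\ge2$ be a power of two, and let $0<\delta<1$. There are a power of two $\ell$ with $q/\delta\le\ell\le(64bq/\delta^4)^2$, a set $\Omega$ of $\ell q$ points, and words $W_a\subseteq\Omega$ for messages $a\in\{0,1\}^b$, with these properties.*

*(a) Every word has $\ell$ points, and two words share at most $2\ell/q$ points.*

*(b) Call $a$ deviant for $Z\subseteq\Omega$ if $|Z\cap W_a|/\ell$ differs from $|Z|/|\Omega|$ by more than $\delta$. At most $4q/\delta^2$ messages are deviant for $Z$.*

*Computing a word and listing the deviant messages take time $\mathrm{poly}(b,q,1/\delta)$.*

**Proof:** Let $F$ be the smallest field of characteristic two with $|F|\ge32bq/\delta^4$. Let $\tau$ be a linear map from $F$ onto $\mathbb F_2^{\log_2 q}$, and let $P_a$ be the polynomial with coefficient vector $a$. Put $\ell=|F|^2$, $\Omega=F^2\times\mathbb F_2^{\log_2 q}$ and

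$$W_a=\{(x,y,\tau(yP_a(x))):x,y\in F\}.$$

If $v\ne v'$, then $\tau(yv)=\tau(yv')$ for exactly $|F|/q$ values of $y$. Two words therefore share at most $\ell(1/q+b/|F|)$ points. This proves (a).

The vectors $\mathbf 1_{W_a}-1/q$ have squared norm at most $\ell$ and pairwise inner products at most $\ell\delta^2/(2q)$. If $j$ messages deviate in the same direction, Cauchy–Schwarz against $\mathbf 1_Z$ gives

$$(j\delta\ell)^2\le\ell q\left(j\ell+j^2\ell\delta^2/(2q)\right).$$

So $j\le2q/\delta^2$, which proves (b).

To list the deviant messages, fix $x$ and work in the slice of $\Omega$ with first coordinate $x$. The centered indicators of the sets $\{(x,y,\tau(yv)):y\in F\}$, for $v\in F$, are orthogonal. By Bessel's inequality, their squared deviations within the slice sum to at most $q$. Record $(x,v)$ whenever the deviation exceeds $\delta/2$ in absolute value. This records $M\le4q|F|/\delta^2$ points in all.

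The deviation of $a$ is the average of its slice deviations. So if $a$ is deviant, $P_a$ passes through more than $\delta|F|/2>\sqrt{bM}$ recorded points, and [10] finds it. ∎

### 2.2 The covering problem

**Problem Definition** An instance of $\Pi_1$ consists of a circuit $\psi$ on $b$ inputs with at most one satisfying assignment, and a power of two $q\ge64$ given in unary.

The client set $U$ is the point set of Lemma 2.1 with parameters $(b,q,1/q)$. Let $\mu$ be the uniform distribution on $U$. If $\psi$ has a satisfying assignment $w$, the *outlier set* $O\subseteq U$ is the word of $w$, and $\nu$ is the uniform distribution on $O$. Thus $\mu(O)=1/q$. If $\psi$ is unsatisfiable, put $\nu=\mu$. Call $T\subseteq U$ *light* if $\mu(T)\le1/q$ and $\nu(T)\le2/q$.

The element set $X$ is the point set of a second code, with the same $q$ and with $\delta=1/4$. Its messages are long enough to give a separate word $W_T$ to every $T\subseteq U$ and a separate word to every assignment. Each element costs $1/\ell$, where $\ell$ is the word size of this code. So a word costs $1$ and $X$ costs $q$.

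A set $Y$ covers $u$ if one of the following holds.

1. $|Y|\ge|X|/2$.
2. $W_T\subseteq Y$ for some light $T$ containing $u$.
3. $\psi$ is satisfied by $w$, $W_w\subseteq Y$, and $u\notin O$.

The *public instance* is the one with $\nu=\mu$ and without condition 3.

To *test* a set $V\subseteq U$, list the assignments that are deviant for $V$ and evaluate $\psi$ on them. The test either finds $w$ or certifies

$$|\nu(V)-\mu(V)|\le1/q.\tag{2.1}$$

In either case we can decide whether $V$ is light. If $|Y|<|X|/2$, every word contained in $Y$ is deviant for $Y$. Hence feasibility is decidable in polynomial time.

Say that a word is *half in* $Y$ if at least half of its elements lie in $Y$.

**Claim 2.2** *If $c(Y)<q/16$, at most $4c(Y)$ words are half in $Y$.*

**Proof:** Otherwise take $j=\lfloor4c(Y)\rfloor+1\le q/4$ such words. Lemma 2.1(a) gives $c(Y)\ge j/2-j^2/q\ge j/4>c(Y)$. ∎

**Lemma 2.3** *Let the scenarios be the single clients, with equal probabilities and inflation $q$. If $\psi$ is satisfiable, the stochastic optimum is at most $2$. In the public instance it is at least $q/16$.*

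**Proof:** In the first case buy $W_w$, and buy $W_{\{u\}}$ when an outlier $u$ occurs. This costs at most $1+q\mu(O)=2$.

In the public instance, suppose $c(A)<q/16$. Fewer than $q/4$ words are half in $A$, and their light sets contain less than a quarter of the clients. Every other client needs recourse of cost at least $1/2$. The second stage then costs at least $3q/8$. ∎

### 2.3 Algorithm for the robust version

The next lemma lets us select a first stage using $\mu$ and analyze it using $\nu$, which we may not know.

**Lemma 2.4** *Let $\mu,\nu$ be measures on $U$ and let $\kappa_k\ge0$. Start with $V=V_0$. For $k=1,\dots,m$, add $S_k$ to $V$ if $\mu(S_k\setminus V)>4\kappa_k$. At the end, $\mu(S_k\setminus V)\le4\kappa_k$ for all $k$. If a set $T_0$ satisfies $\nu(V_0\setminus T_0)=0$ and $\nu(S_k\setminus T_0)\le\kappa_k$ for all $k$, then*

$$\nu(V)\le\nu(T_0)+\mu(V)/4.$$

**Proof:** The first statement is immediate. Let $I$ index the added sets. Then $\nu(V)\le\nu(T_0)+\sum_{k\in I}\kappa_k$, and adding $S_k$ increased $\mu(V)$ by more than $4\kappa_k$. ∎

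**Algorithm Robust-Cover**

1. For each power of two $z$ with $1\le z<q/16$, form a candidate as follows.
   - (a) Set $\kappa_k=(2/q)\lfloor4z/\sigma_k\rfloor$. Compute $V$ by Lemma 2.4 with $V_0=\emptyset$.
   - (b) Split $V$ and each $S_k\setminus V$ into as few pieces of $\mu$-measure at most $1/q$ as possible.
   - (c) Buy the words of the pieces of $V$ in the first stage, and those of $S_k\setminus V$ in scenario $k$.
2. Add the candidate that buys $X$ in the first stage, and return the cheapest candidate.

Call a run *fair* if all its pieces are light and all its sets $V$ satisfy $\nu(V)\ge\mu(V)/2-1/q$.

**Lemma 2.5** *A fair run returns a feasible solution of cost at most $136\,\mathrm{OPT}$.*

**Proof:** All candidates are feasible because the pieces are light. We may assume that some scenario is nonempty, so $\mathrm{OPT}\ge1$. Let $z$ be the least power of two that is at least $\mathrm{OPT}$. If $z\ge q/16$, buying $X$ costs at most $16z$.

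Otherwise let $(A,Y_k)$ be optimal. Condition 1 never applies to it, and condition 3 covers no outlier. So every client of $S_k$ in the support of $\nu$ lies in a light set whose word is half in $A$ or half in $Y_k$. Let $T_0$ be the union of the light sets whose words are half in $A$. Claim 2.2 gives $\nu(T_0)\le8z/q$ and $\nu(S_k\setminus T_0)\le\kappa_k$. By fairness and Lemma 2.4,

$$\mu(V)/2-1/q\le8z/q+\mu(V)/4.$$

Thus $V$ has at most $32z+4\le36z$ pieces. Each $S_k\setminus V$ has at most $4q\kappa_k\le32z/\sigma_k$ pieces. The candidate costs at most $68z$. ∎

**Theorem 2.6** *The robust version of $\Pi_1$ has a deterministic polynomial-time $137$-approximation. Unless NP = RP, the stochastic version has no polynomial-time $m^{1/12}$-approximation, even with single-client scenarios, equal probabilities and one inflation factor.*

**Proof:** Run Robust-Cover and test all its sets $V$ and all its pieces. If no test finds $w$, the run is fair by (2.1).

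If a test finds $w$, buy $W_w$ at cost $1\le\mathrm{OPT}$. Then run the algorithm on the sets $S_k\cap O$, with $\nu$ in place of $\mu$. Its pieces are light, and the proof of Lemma 2.5 applies with both measures equal to $\nu$.

For hardness, take $q\ge b^3$ sufficiently large and polynomial in $b$. The instance of Lemma 2.3 has $m=|U|\le4096b^2q^{11}$, so $m^{1/12}<q/32$. An $m^{1/12}$-approximation would thus decide satisfiability for circuits with at most one satisfying assignment. Valiant and Vazirani [19] showed that a polynomial-time algorithm for this task, even a randomized one, implies NP = RP. ∎

## 3 The Best Reduction with Fixed Costs

### 3.1 Algorithm

**Lemma 3.1** *Let $z$ and $t_k>0$ be given. Suppose some solution has first-stage cost at most $z$ and recourse costs $c(Y_k)\le t_k$. With a robust $\rho$-approximation one can find a solution with first-stage cost at most $2\rho z$ and recourse costs at most $2\rho t_k$.*

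**Proof:** Submit the scenarios with $t_k\le z$ together, with inflation factors $z/t_k$. The robust optimum is at most $2z$. Submit each other scenario alone with inflation $1$, and buy the whole answer as its recourse. This costs at most $\rho(z+t_k)\le2\rho t_k$. ∎

**Theorem 3.2** *For every covering problem and every $g\ge1$, a robust $\rho$-approximation gives a randomized stochastic $O(\rho g)$-approximation in $2^{m/g^2}$ times polynomial time, without changing the costs. In particular, it gives an $O(\rho\sqrt{m/\log m})$-approximation in polynomial time.*

**Proof:** Guess $z$. Let $t_k^*$ be the cost of the $k$th recourse set in an optimal solution, and put $j_k=\lfloor\beta_kt_k^*m/(gz)\rfloor$. Then $\sum_kj_k\le m/g$.

Greedily divide the scenario list into intervals, each of which is a single scenario or has $\sum j_k\le m/g^2$. Two consecutive intervals have total more than $m/g^2$, so there are at most $2g+1$ intervals. We solve each separately.

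For a single scenario, compute a $\rho$-approximate cover and buy it in the cheaper stage. This costs at most $\rho z$.

For any other interval $I$, draw independent integers $J_k\ge0$ with $\Pr[J_k\ge j]=2^{-j}$. Apply Lemma 3.1 with

$$t_k=(1+J_k)\,\frac{gz}{m\beta_k}.$$

With probability at least $2^{-m/g^2}$ we have $J_k\ge j_k$, and hence $t_k\ge t_k^*$, for all $k\in I$. Conditioned on this, $1+J_k$ has mean $j_k+2$. So with conditional probability at least $1/2$, the solution for $I$ costs at most

$$2\rho z+2\rho\,\frac{gz}{m}\sum_{k\in I}(2j_k+4).$$

These bounds sum to $O(\rho gz)$.

The algorithm does not know the division. It therefore makes $O(2^{m/g^2}\log m)$ trials on every interval and keeps the best result for each. It finds the cheapest division by dynamic programming and takes the union of the first stages. ∎

### 3.2 A matching lower bound

**Theorem 3.3** *Let $q\ge64$ be a power of two, let $s\ge80\ln q$ be an integer, and let $m=sq^2$. A black-box reduction that keeps the costs, has a $136$-approximate robust oracle, and has query count at most $e^{m/(8q^2)}$ cannot achieve a ratio below $q/32$ on instances with $m$ scenarios and $\mathrm{poly}(m)$ elements. Hence a polynomial query count forces ratio $\Omega(\sqrt{m/\log m})$.*

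**Proof:** Use the construction of Section 2.2 with $U=[sq]\times[q]$. Let $O$ contain one uniformly random point from each of the $sq$ rows, independently. Let $w$ be an independent uniform string of $s$ bits. Lemmas 2.3 and 2.5 hold for this *secret instance* with the same proofs. The input to the reduction is the stochastic instance of Lemma 2.3.

The robust oracle returns the output of Robust-Cover if the run is fair, and an optimal solution otherwise. Note that the run itself does not depend on $O$ or $w$.

Fix the random bits of the reduction and run it on the public instance. Append $m$ feasibility queries that verify its output. All these queries are now fixed independently of $(O,w)$. We bound the chance that the secret instance answers one of them differently.

By Chernoff bounds, a fixed set of $\mu$-measure at most $1/q$ fails to be light with probability at most $e^{-s/3}$. A fixed $V$ violates $\nu(V)\ge\mu(V)/2-1/q$ with probability at most $e^{-s/4}$. A robust query with $m'$ scenarios involves at most $3q^2m'$ such sets.

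The answer to a feasibility query $(Y,u)$ changes only if one fixed set fails to be light, or if $W_w$ is among the at most $64q$ words deviant for $Y$. With query count $N$, the total probability is at most $5q^2(N+m)e^{-s/4}<1/3$.

So with probability above $2/3$ the output is feasible in the public instance, and costs at least $q/16$. The secret optimum is at most $2$. For the last statement, take $s$ to be a sufficiently large multiple of $\ln q$. ∎

## 4 Arbitrary Costs

The algorithm of Section 2 relies on all words having the same cost. We now replace words by *tokens*, which are designed so that under any cost vector all but a few have about the same cost.

Throughout this section, $g\ge32$ is a power of two, $h=g^2$, $J=\log_2h$ and $G=h^{11}$.

### 4.1 Tokens

Let $X$ be the point set of Lemma 2.1 with $q=h^7$ and $\delta=1/(8h)$. Its messages are pairs $(a,i)$, where $a$ is a string called a token and $1\le i\le h^2$. Define blocks

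$$B_{a,j}=\bigcup_{i\le4^j}W_{(a,i)},\qquad 0\le j\le J.$$

A set $Y$ *holds* $a$ if $|Y\cap B_{a,j}|\ge2^j\ell$ for some $j$. It is *large* if $|Y|\ge h\ell$, and *small* otherwise.

Blocks of two different tokens share at most $2\ell/h^3$ elements. Hence:

> (∗) Among any $32h$ or fewer tokens, each block $B_{a,J}$ shares at most $\ell/32$ elements with the blocks of the other tokens.

In particular, a small set $Y$ holds fewer than $2h$ tokens. They can be listed in polynomial time, because each has a word with at least a $1/h$ fraction in $Y$, and that word is deviant for $Y$.

**Lemma 4.1** *Given any costs $c\ge0$, one can compute a number $\pi\ge0$ and a list of at most $G$ exceptional tokens with the following properties. Call the other tokens ordinary.*

*(a) Every ordinary token is held by an efficiently computable set of cost at most $2\pi$.*

*(b) To every small set $Y$ one can assign a set of tokens $H(Y)$ with $\pi|H(Y)|\le32c(Y)$. If $A\cup Y$ is small, every ordinary token that it holds lies in $H(A)\cup H(Y)$.*

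**Proof:** For $j<J$, let $Z_j$ be the cheapest $\frac34 2^{-j}$ fraction of $X$, and let $\theta_j$ be the largest cost in $Z_j$. Put $\pi=\min_{j<J}2^j\ell\theta_j$. A token is exceptional if one of its words is deviant for some $Z_j$. There are at most $256Jh^9\le G$ such tokens.

Since $\delta\le2^{-j}/8$, an ordinary token $a$ satisfies

$$|B_{a,j+1}\cap Z_j|\ge4^{j+1}\cdot\tfrac58 2^{-j}\ell-\ell/h^3\ge2^{j+1}\ell,\qquad|B_{a,j}\cap Z_j|\le\tfrac78 2^j\ell.$$

The first inequality, at the level that attains $\pi$, gives (a).

Let $H(Y)$ consist of the tokens $a$ with $|(Y\cap B_{a,j})\setminus Z_j|\ge2^j\ell/16$ for some $j<J$. A small set can hold a token only at a level $j<J$. So the second inequality gives the inclusion in (b).

Now take $\min(|H(Y)|,32h)$ tokens from $H(Y)$. By (∗), each has, for its level $j$, at least $2^j\ell/32$ elements of $Y\setminus Z_j$ that belong to none of the others. These elements cost at least $\pi/32$ in total. We cannot have taken $32h$ tokens, since $Y$ is small. So we took all of $H(Y)$, and $\pi|H(Y)|\le32c(Y)$. ∎

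### 4.2 The covering problem

**Problem Definition** Fix a power of two $K\ge2$. For *sizes* $r\in\{1,2,4,\dots,h\}$, define capacities by

$$\eta_h=1,\qquad\eta_{r/2}=\eta_r/K\ \ (r\ne g),\qquad\eta_{g/2}=\eta_g/(KG).$$

Thus $\eta_r/r$ is nondecreasing, and $\eta_r\le r/h$.

The number of clients is a power of two and is at least $g/\eta_1$. As before, $\mu$ is uniform on $U$. A *secret instance* has a string $w$ and an outlier set $O$ with $\mu(O)=1/g$, and $\nu$ is uniform on $O$.

A *rule* is a triple $(T,r,s)$ with $T\subseteq U$, $\mu(T)\le\eta_r$ and $1\le s\le G+1$. It has $r$ tokens of its own. It is *admissible* if $\nu(T)\le2\eta_r$. The *key* consists of $g$ further tokens $(w,1),\dots,(w,g)$. A set holds a rule, or the key, if it holds all of its tokens. Coverage is defined as follows.

1. A large set covers $U$.
2. A set that holds an admissible rule $(T,r,s)$ covers $T$.
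3. A set that holds the key covers $U\setminus O$.

In the *public instance*, $\nu=\mu$ and there is no key. For a family $\Lambda$ of rules, possibly including the key, $\mathrm{cov}(\Lambda)$ denotes the set of clients they cover.

**Lemma 4.2** *Give every element cost $1/\ell$. Let the scenarios be the single clients, with equal probabilities and inflation $h$. The stochastic optimum is at most $2g$ in a secret instance, and at least $h/8$ in the public instance.*

**Proof:** A single word holds its token. In a secret instance, buy the key and serve each outlier by a rule of size one. This costs at most $g+h/g$.

In the public instance, suppose $c(A)<h/8$. By (∗), fewer than $h/2$ tokens have $|A\cap B_{a,J}|\ge\ell/2$. Since $\eta_r\le r/h$, the rules made entirely of these tokens cover less than half of $U$. Every other client needs recourse of cost at least $1/2$. So the second stage costs at least $h/4$. ∎

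### 4.3 Removing the key from a robust solution

Fix a robust instance with arbitrary costs, ordered so that $\sigma_1\ge\dots\ge\sigma_m$. A rule is *exceptional* if one of its tokens is, and *ordinary* otherwise. At most $G$ rules are exceptional, so each pair $(T,r)$ has an ordinary copy. If $\pi=0$, an ordinary copy of $(U,h)$ covers everything for free. We therefore assume $\pi>0$.

For $t\ge0$, let $r(t)$ be the largest size that is at most $64t/\pi$, and put $\eta(t)=\eta_{r(t)}$. If there is no such size, put $r(t)=\eta(t)=0$. For a small set $Y$, let $T(Y)$ be the set covered by the ordinary admissible rules that have at least half of their tokens in $H(Y)$.

**Claim 4.3**

*(a) If $A\cup Y$ is small, every client that it covers by an ordinary rule lies in $T(A)\cup T(Y)$.*

*(b) If $Y$ is small and $c(Y)\le t$, then $\mu(T(Y))\le2\eta(t)$ and $\nu(T(Y))\le4\eta(t)$.*

*(c) For an integer $d$, any set of $\mu$-measure at most $d\,\eta(t)$ can be covered in the public instance at cost $128dt$.*

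**Proof:** Part (a) follows from Lemma 4.1(b).

In (b), the sizes of the rules involved sum to at most $2|H(Y)|\le64t/\pi$. The claim is trivial if $r(t)$ is $0$ or $h$. Otherwise each size is at most $r(t)$ and their sum is below $2r(t)$. Since $\eta_r/r$ is nondecreasing, their capacities sum to at most $2\eta(t)$.

For (c), use $d$ ordinary rules of size $r(t)$ and Lemma 4.1(a). ∎

Consider the sets $S_k\setminus\mathrm{cov}(\Lambda)$ and $(S_1\cup\dots\cup S_k)\setminus\mathrm{cov}(\Lambda)$, where $\Lambda$ is any family of exceptional rules. Let $\mathcal V$ be the family of unions of at most $1/\eta_1$ such sets. It does not depend on $O$ or $w$.

**Lemma 4.4** *Suppose that the tokens of the key are ordinary, and that $\mu(V)\le\nu(V)+\eta_g$ for all $V\in\mathcal V$. Then the public robust optimum is at most $2^{12}$ times the secret robust optimum.*

**Proof:** Let $(A,Y_k)$ be optimal in the secret instance, with value $z$. Put $t_k=z/\sigma_k$. If some $A\cup Y_k$ is large, buy it in the first stage. If no $A\cup Y_k$ holds the key, the solution is already feasible in the public instance. In the remaining case Lemma 4.1(b) gives

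$$g\pi\le32z,\qquad\text{and hence}\qquad\eta(z)\ge\eta_g.\tag{4.1}$$

We keep $A$ and all $Y_k$, and add elements to replace the key.

Let $\Lambda_k$ be the family of exceptional rules held by $A\cup Y_k$. Call scenario $k$ *poor* if $t_k<\pi/64$, and *rich* otherwise. The poor scenarios form a prefix of the list. Let $\Lambda_0$ be the union of their families $\Lambda_k$.

*Covering $\mathrm{cov}(\Lambda_0)$ in the first stage.* For each rule of $\Lambda_0$ of size at least $g$, buy the recourse set of one poor scenario that completes it. Stop after $2g$ rules: the first stage then holds $2h$ tokens, so it is large and covers everything. By (4.1), this costs at most $2g\pi/64\le z$. The rules of $\Lambda_0$ of size below $g$ cover measure at most $G\eta_{g/2}\le\eta(z)$. By Claim 4.3(c), their clients can be covered at cost $128z$.

*Covering the other clients.* Apply Lemma 2.4 to the sets $S'_k=S_k\setminus\mathrm{cov}(\Lambda_k)$ for rich $k$, with

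$$\kappa_k=4\eta(t_k),\qquad V_0=\Big(\bigcup_{k\text{ poor}}S_k\Big)\setminus\mathrm{cov}(\Lambda_0),\qquad T_0=T(A).$$

The key covers no outlier. So every outlier of $S_k\setminus\mathrm{cov}(\Lambda_k)$ is covered by an ordinary rule, and lies in $T(A)\cup T(Y_k)$. For poor $k$, the set $T(Y_k)$ is empty. Claim 4.3(b) now verifies the hypotheses of Lemma 2.4.

Each added set increases $\mu(V)$ by more than $16\eta_1$, so the final $V$ belongs to $\mathcal V$. Therefore

$$\mu(V)\le\nu(V)+\eta_g\le5\eta(z)+\mu(V)/4,$$

and $\mu(V)\le7\eta(z)$. Cover $V$ in the first stage at cost $896z$. In a rich scenario $k$, cover $S'_k\setminus V$, which has measure at most $16\eta(t_k)$, at cost $2048t_k$.

The result is feasible in the public instance. Its first stage costs at most $1026z$, and its $k$th recourse set costs at most $2049t_k$. Its value is at most $3075z$. ∎

**Theorem 4.5** *For all sufficiently large $g$ and $m=g^{51}$, a repricing reduction with a $2^{12}$-approximate robust oracle and query count at most $2^g$ cannot achieve a ratio below $g/16$ on instances with $m$ scenarios and $\mathrm{poly}(m)$ elements.*

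**Proof:** Take $K=2$, so that $\eta_g=1/g$ and $\eta_1=h^{-12}$. Let $U=[h^{25}]\times[g]$. Choose one uniformly random outlier in each of the $h^{25}$ rows, and an independent uniform $w\in\{0,1\}^m$. The input is the instance of Lemma 4.2.

For every robust query, fix an optimal public solution. The oracle returns it if it is feasible and $2^{12}$-approximate in the secret instance. Otherwise the oracle returns a secret optimum.

As in Theorem 3.3, fix the queries by running the reduction on the public instance, and append queries that verify its output. We have the following bounds.

- For each robust query, $|\mathcal V|\le2^{2h^{23}}$. By Hoeffding's inequality, a fixed $V$ violates $\mu(V)\le\nu(V)+1/g$ with probability at most $e^{-2h^{24}}$.
- For each robust query, the key has an exceptional token with probability at most $G2^{-m}$.
- A fixed small set holds the key with probability at most $2h2^{-m}$.
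- A fixed rule is inadmissible with probability at most $e^{-h^{13}/3}$. A public robust solution needs at most $m$ rules per scenario, and a positive feasibility answer needs at most one.

By Lemma 4.4 and a union bound, with probability $1-o(1)$ every answer is the same in the secret instance. The output then costs at least $h/8$, while the optimum is at most $2g$. ∎

### 4.4 An explicit problem

**Problem Definition** An instance of $\Pi_2$ consists of a circuit $\psi$ on $b$ inputs with at most one satisfying assignment, the parameter $g$, arbitrary costs, and padding of length $(|\psi|+2)^{f(g)}$. Here $f$ is a sufficiently fast-growing computable function.

Put $M=2^{G+1}$ and $K=4Mg$. Let $U$ come from Lemma 2.1 with parameters $(b,g,\eta_1)$. If $w$ satisfies $\psi$, use the secret instance in which $O$ is the word of $w$. Otherwise use the public instance.

Testing $V$ now either finds $w$ or certifies $|\nu(V)-\mu(V)|\le\eta_1$. So admissibility and feasibility are decidable in polynomial time. The padding makes any quantity $(|X|+|U|)^{O_g(1)}$ polynomial in the input size.

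**Lemma 4.6** *Let $\mathcal L$ be a list of at most $G$ admissible rules, possibly together with the key. There is a polynomial-time procedure Solve$(z)$ that either fails or returns a feasible robust solution of cost at most $516z$.*

*(a) It succeeds if cost $z$ can be achieved using only large sets, members of $\mathcal L$, and ordinary rules, whether admissible or not.*

*(b) If it fails, one can find in polynomial time a sublist of $(|X|+|U|)^{O_g(1)}$ scenarios on which it also fails.*

**Proof:** If the cheapest large set costs at most $z$, return it. Otherwise put $t_k=z/\sigma_k$.

Partition $X$ into $O_g(1)$ *types* by membership in the blocks of the tokens of $\mathcal L$. Which members of $\mathcal L$ a set holds depends only on how many elements of each type it has. A *prefix set* consists of some number of the cheapest elements of each type. There are $|X|^{O_g(1)}$ prefix sets.

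Try every prefix set $A'$ with $c(A')\le2z$. Call $\Lambda\subseteq\mathcal L$ an *option* for $k$ if it is held by a prefix set $P$ with $c(P\setminus A')\le2t_k$. Each scenario has at most $M$ options. Consider the following system in nonnegative variables, where $\mu(x)$ denotes the average of $x$ over $U$:

$$\begin{aligned}
&\textstyle\sum_{\Lambda}\lambda_{k\Lambda}=1&&\text{for all }k,\\
&x_u+y_{ku}\ge\lambda_{k\Lambda}&&\text{for all }k,\text{ options }\Lambda\text{ for }k,\text{ and }u\in S_k\setminus\mathrm{cov}(\Lambda),\\
&\mu(x)\le2\eta(z),\quad\mu(y_k)\le2\eta(t_k)&&\text{for all }k.
\end{aligned}$$

The procedure fails if the system is infeasible for every $A'$.

Given a solution, buy $A'$. For each $k$, choose an option with $\lambda_{k\Lambda}\ge1/M$ and buy its set $P\setminus A'$ as recourse. The remaining clients of $S_k$ lie in $V=\{u:x_u\ge1/(2M)\}$ or in $V_k=\{u:y_{ku}\ge1/(2M)\}$.

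Let $r=r(t_k)$. If $r=0$, then $V_k$ is empty. If $r=h$, use an ordinary copy of $(U,h)$. Otherwise $\mu(V_k)\le4M\eta_r\le\eta_{2r}/g$. So one ordinary rule of size $2r$ covers $V_k$, and it is admissible because $\nu\le g\mu$. In each case the cost is at most $256t_k$. In the same way, $V$ is covered in the first stage at cost $256z$. The total is at most $516z$.

For (a), let $(A,Y_k)$ be the assumed solution. Every $A\cup Y_k$ is small, or the procedure would already have returned. In each type $R$, let $A'$ be the longest prefix of cost at most $2c(A\cap R)$.

Let $P$ be the prefix set with the same type counts as $A\cup Y_k$. Then $c(P\cap R)\le c(A\cap R)+c(Y_k\cap R)$. So $P\cap R$ either lies in $A'$ or costs at most $2c(Y_k\cap R)$. Hence the members of $\mathcal L$ held by $A\cup Y_k$ form an option. Choose it, and let $x$ and $y_k$ be the indicators of $T(A)$ and $T(Y_k)$ in the public instance. By Claim 4.3, this solves the system.

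For (b), fix $A'$. Each scenario restricts $x$ to a convex subset of $\{x\ge0:\mu(x)\le2\eta(z)\}$. By Helly's theorem, infeasibility is witnessed by at most $|U|+1$ scenarios. So an inclusion-minimal failing list has at most $|U|+1$ scenarios per prefix set. Such a list is found by deleting scenarios one at a time while failure persists. ∎

**Theorem 4.7** *The robust version of $\Pi_2$ has a deterministic polynomial-time constant-factor approximation, for arbitrary nonnegative costs, scenarios and inflation factors. Unless NP = RP, the stochastic version has no polynomial-time constant-factor approximation.*

**Proof:** First suppose that we know $w$. Let $\mathcal L$ consist of the key and the admissible exceptional rules. By trying powers of two, we find either a solution of cost zero or a value $z$ such that Solve$(z)$ fails and Solve$(2z)$ succeeds. Lemma 4.6(a) gives $z<\mathrm{OPT}$, and the output costs at most $1032z$. The algorithm switches to this case whenever it finds $w$.

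Without $w$, begin by evaluating $\psi$ on every assignment named in an exceptional token. Also test the set of every exceptional rule. If $w$ is not found, all exceptional rules are admissible, and the key, if there is one, has only ordinary tokens.

Let $\mathcal L$ be the list of exceptional rules, and find $z$ as above. By Lemma 4.6, we obtain a short sublist of scenarios whose public optimum exceeds $z$. Its family $\mathcal V$ has size $(|X|+|U|)^{O_g(1)}$. Test all members of $\mathcal V$.

If $w$ is still not found, then either the instance is public or Lemma 4.4 applies to the sublist. In both cases $z<2^{12}\,\mathrm{OPT}$. So Solve$(2z)$ gives a $2^{23}$-approximation.

For each fixed $g$, the instance of Lemma 4.2 has size polynomial in $|\psi|$ and gap $g/16$. Since $g$ is arbitrary, hardness follows from [19]. ∎

## 5 Two Inflation Factors per Scenario

**Problem Definition** In the *two-rate* robust problem, scenario $k$ specifies a set $D_k\subseteq X$ and factors $1\le\sigma'_k\le\sigma_k$. Elements of $D_k$ are inflated by $\sigma'_k$, and all other elements by $\sigma_k$. We assume a $\rho$-approximation for this problem that accepts arbitrary costs and arbitrary client sets as scenarios. We use it to solve the ordinary stochastic problem.

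The idea is to merge a random group of scenarios into one, so that the few outliers among them average out. A discount on the members' known covers then shows that a typical member needs little of its own cover.

Guess $z$, and let $A^*$ and $t_k^*$ be the first stage and the recourse costs of a stochastic optimum. Put

$$N=8(n+3),\qquad\lambda=\ln(120N),\qquad s=\lceil36\rho^2\lambda\rceil.$$

Whenever we buy an element in the first stage, we set its cost to zero. For each $k$ we maintain a $\rho$-approximate cover $C_k$ of $S_k$ under the current costs. We recompute it after each purchase and keep the cheaper cover, so $c(C_k)$ never increases.

For $r=2\rho z/2^i$ with $i\ge0$, *class* $r$ consists of the scenarios with $r/2<c(C_k)\le r$. Its weight $\omega$ is the sum of their $\beta_k$. The class is *heavy* if $\omega r>s^2z$. A *group* is a sequence of $s$ independent samples from the class, drawn with probabilities proportional to $\beta_k$.

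**Algorithm Round$(r)$**

1. Draw $N$ groups. Make each group $(k_1,\dots,k_s)$ a scenario with clients $\bigcup_iS_{k_i}$ and discounted set $D=\bigcup_iC_{k_i}$.
2. Put $t=\lambda r/s$ and $z'=z+\lambda r$. Use inflation $z'/(st)\ge1$ on $D$ and $z'/t$ elsewhere. Let $A'$ be the first stage returned by the robust algorithm.
3. Draw $s-1$ fresh samples from the class. Buy $A'$ and their covers.

**Lemma 5.1** *If class $r$ is heavy, then with probability at least $2/5$ the round costs at most $2\rho z'+sr=O(\rho^3\lambda z)$ and moves at least half of the weight of the class to cost at most $r/2$.*

**Proof:** For a given group, let the *price* of a set $P$ be $c(P\cap D)/s+c(P\setminus D)$. Given $A^*$, the group has a completion of price at most $\sum_i\min(t^*_{k_i},r/s)$.

The terms of this sum are independent and lie in $[0,r/s]$. The sum has mean at most $sz/\omega<r/s$. The exponential moment bound shows that it exceeds $t$ with probability at most $6e^{-\lambda}$. So with probability $19/20$, the robust optimum is at most $2z'$. In that case $c(A')\le2\rho z'$, and every sampled group has a completion of price at most $2\rho t$ given $A'$. Call a group with this property *good for* $A'$.

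Consider a fixed set for which a random group is good with probability below $7/8$. All $N$ sampled groups are good for it with probability at most $e^{-N/8}$. There are only $2^n$ sets. So, except with further probability $1/20$, a fresh group is good for $A'$ with probability at least $7/8$.

Take a good group with completion $P$. Then

$$c(P\setminus D)\le2\rho\lambda r/s,\qquad c(P\cap D)\le2\rho\lambda r.$$

The sets $C_{k_i}\setminus\bigcup_{j\ne i}C_{k_j}$ are disjoint. So for at least $7/8$ of the indices $i$, the part of $P$ in the $i$th set costs at most $16\rho\lambda r/s$. For such an $i$, once $A'$ and the other members' covers are bought, $S_{k_i}$ can be completed at cost

$$18\rho\lambda r/s\le r/(2\rho).$$

The members of a group are exchangeable, so the last member has such a completion with probability at least $49/64>3/4$. By Markov's inequality, with probability at least $1/2$ over the samples of step 3, at least half of the weight of the class has such a completion. The recomputed covers of these scenarios cost at most $r/2$. ∎

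**Theorem 5.2** *Suppose that the two-rate robust version of a covering problem has a $\rho$-approximation for arbitrary costs and scenarios. Then the stochastic version has a randomized $O(\rho^4\log^3(2\rho n\sigma_{\max}))$-approximation, where $\sigma_{\max}=\max_k\sigma_k$. The reduction takes time polynomial in the input size and $\rho$. The two factors in each of its scenarios differ by a factor $O(\rho^2\log 2n)$.*

**Proof:** Let $L=\lceil\log_2(2\rho\sigma_{\max})\rceil+1$. Process the first $L$ classes in decreasing order of $r$, and apply rounds to each until it is no longer heavy. The outcome of a round can be checked, so failed rounds are undone and repeated. A guess $z$ is abandoned after polynomially many consecutive failures.

The total weight is at most $\sigma_{\max}$, and a heavy class has weight above $1/(2\rho)$. So each class needs at most $L$ successful rounds. The first stage costs $O(L^2\rho^3\lambda z)$.

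Use the final covers $C_k$ as recourse. Every scenario is of one of three kinds.

- Its cover initially costs more than $2\rho z$. Since $c(C_k)\le\rho(z+t_k^*)$, we then have $c(C_k)\le2\rho t_k^*$. These scenarios contribute at most $2\rho z$.
- It lies in some class when that class is finished. These scenarios contribute at most $s^2z$ per class.
- Its final cover costs at most $z/\sigma_{\max}$. These scenarios contribute at most $z$.

The total is $O(L^2\rho^3\lambda+L\rho^4\lambda^2)\,z$. ∎

## 6 Conclusion and Open Problems

The equivalence proposed in [4] is false unless NP = RP, and it has no black-box proof. A robust algorithm can meet any feasible list of recourse budgets, but it need not reveal which scenarios should get the large ones. Scenario-dependent discounts supply enough extra power to get around this.

Three questions remain.

1. For repricing reductions, the exponent of the best loss lies between $1/51$ and $1/2$. What is its value?
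2. Theorem 4.7 gives an unbounded gap under arbitrary costs. Is there an explicit problem with a constant robust ratio under arbitrary costs and polynomial stochastic hardness?
3. Does any classical covering problem separate the two objectives by more than a constant factor?
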